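# The Sharp Moment Condition for the Baringhaus–Franz Two-Sample Test in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Baringhaus–Franz (BF), or energy, statistic for two samples of comparable sizes $m,n$ from one distribution on $\mathbb R^p$, as $m,n,p\to\infty$. Shi (2015) stated a normal limit under bounded fourth moments, mixing and $n=o(p)$. Later work removed the growth restriction under four or more moments. We find the exact tail condition.

Suppose that the coordinates are independent copies of a fixed standardized variable $\xi$, and that $m+n\asymp p^\gamma$ with $\gamma>0$. Then the BF statistic, whether normalized by covariance traces or studentized, converges to $N(0,1)$ if and only if
$$t^{\alpha(\gamma)}\,\mathbb P(|\xi|>t)\to0,\qquad \alpha(\gamma)=\min\Big\{3,\frac{8(1+\gamma)}{3+2\gamma}\Big\}.$$
A uniform version of this condition is sufficient for summably $\rho$-mixing coordinates with total variance of order $p$. It is also sufficient for independent-component models with no dominant eigenvalue, with an effective dimension in place of $p$. The proofs rest on a necessary and sufficient condition on the fluctuations of the norm of one observation.

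# Introduction

## 0.1 High-Dimensional Data With Heavy Tails

In high dimension, interpoint distances are usually analyzed by expanding the square root. The first-order term turns a distance-based statistic into a quadratic statistic for comparing means, and moment assumptions are used to discard the rest. The first-order term needs only two moments. We show that the discarded part needs between $8/3$ and $3$, depending on the sample size, and that the normal limit fails without them.

## 0.2 Hypothesis Testing For Distributions

Let $X_1,\dots,X_m\sim F$ and $Y_1,\dots,Y_n\sim G$ be independent, and put $N=m+n$. The unbiased form of the statistic of Baringhaus and Franz (2004) is $T^{BF*}_{m,n}=N\mathcal E$, where
$$\mathcal E=\frac2{mn}\sum_{i,j}\|X_i-Y_j\|-\frac{2}{m(m-1)}\sum_{i<j}\|X_i-X_j\|-\frac{2}{n(n-1)}\sum_{i<j}\|Y_i-Y_j\|.$$

Throughout, $H_0:F=G$ holds, $m,n\to\infty$ as $p\to\infty$, and $m/n$ stays bounded away from $0$ and $\infty$. The law $F$ depends on $p$ and has a finite nonzero covariance matrix $\Sigma$. By translation invariance we take its mean to be zero. Write
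$$\tau=\operatorname{tr}\Sigma,\qquad v=\operatorname{tr}\Sigma^2,\qquad \kappa=\frac2{m(m-1)}+\frac4{mn}+\frac2{n(n-1)}.$$
We consider
$$T_1=\frac{\mathcal E}{\sqrt{\kappa v/(2\tau)}},\qquad T_2=\frac{\mathcal E}{\sqrt{\kappa V^*}}.$$
Here $V^*$ is the unbiased distance variance of the pooled sample, defined in Section 0.3, and $0/0=0$. The statistic $T_1$ uses Shi's normalization, rescaled to unit limiting variance. The statistic $T_2$ is that of Gao and Shao (2023).

Theorem 1.3.2 of Shi (2015) states asymptotic normality under bounded fourth moments, a mixing condition and $n=o(p)$. Zhu and Shao (2021) studied permutation versions of the test when the dimension dominates the sample size. Two papers allow arbitrary relative growth of $N$ and $p$, and they are the closest to this work.

- Yan and Zhang (2023) prove the null limit for linear transformations of independent variables with bounded eighth moments, when $\|\Sigma\|_{op}$ is bounded and $\tau\asymp p$.
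- Gao and Shao (2023) prove the limit of $T_2$, with rates and without a structural model. They use a finite fourth moment of the distance and Lyapunov-type conditions.

Both papers also cover other kernels, and both give sufficient conditions. For the BF-test we prove the following equivalence.

**Theorem 0.2.1.** *Let the coordinates be independent copies of a fixed variable $\xi$ with mean $0$ and variance $1$. Let $N\asymp p^\gamma$ for some $\gamma>0$, and set*
$$\alpha(\gamma)=\min\Big\{3,\frac{8(1+\gamma)}{3+2\gamma}\Big\}.$$
*As $p\to\infty$ through all integers, the following are equivalent:*

1. $T_1\to_d N(0,1)$;
2. $T_2\to_d N(0,1)$;
3. $t^{\alpha(\gamma)}\mathbb P(|\xi|>t)\to0$ *as* $t\to\infty$.

The exponent increases from $8/3$ to $3$ as $\gamma$ increases from $0$ to $1/2$, and is constant afterwards. Theorem 2.2.1 extends sufficiency to dependent coordinates. For the energy distance, it lowers the eight moments of Yan and Zhang to a weak third moment, and relaxes their covariance assumptions to $\|\Sigma\|_{op}^2=o(v)$.

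The condition $t^3\mathbb P(|\xi|>t)\to0$ has appeared in a different problem, the central limit theorem for spectral statistics of sample correlation matrices (Li, Pan, Xie and Zhou, 2024). Chen, Pan and Wang (2026) study a heavy-tail transition for Schott's statistic.

## 0.3 $U$-Statistics

The letters $c,C$ denote positive constants that do not depend on $p$, and all inequalities are meant for large $p$.

Let $Z_1,\dots,Z_N$ be the pooled sample. For a symmetric kernel $h$, put $h_{ij}=h(Z_i,Z_j)$ and
$$U(h)=\sum_{i<j}b_{ij}h_{ij},\qquad \|h\|_N^2=\binom N2^{-1}\sum_{i<j}h_{ij}^2.$$
According to the samples containing $i$ and $j$, the weight $b_{ij}$ is
$$b_{XX}=\frac{2}{m(m-1)\sqrt\kappa},\qquad b_{YY}=\frac{2}{n(n-1)\sqrt\kappa},\qquad b_{XY}=-\frac{2}{mn\sqrt\kappa}.$$
The array $b$ has zero row sums, $\sum_{i<j}b_{ij}^2=1$ and $|b_{ij}|\asymp1/N$. Also $A:=b_{XX}-2b_{XY}+b_{YY}\asymp1/N$.

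Let $\mathcal H$ be the space of symmetric arrays with zero diagonal and zero row sums, and let $\tilde h$ be the orthogonal projection of $(h_{ij})_{i\ne j}$ onto $\mathcal H$. This is the U-centering of Székely and Rizzo (2014). Define
$$V(h)=\frac{2}{N(N-3)}\sum_{i<j}\tilde h_{ij}^2\le\frac{N-1}{N-3}\|h\|_N^2 .$$
Then $V^*=V(h)$ for $h(x,y)=\|x-y\|$. Neither $U(h)$ nor $V(h)$ changes when an *additive* kernel $f(x)+f(y)$ is added to $h$.

Let $\mathbb E_\pi$ denote the average over permutations of the pooled sample.

**Lemma 0.3.1.** *For every symmetric $h$ and every $q\ge2$,*
$$\mathbb E_\pi U(h)^2=V(h)=\tfrac14\operatorname{ave}\,(h_{ij}-h_{il}-h_{kj}+h_{kl})^2,\tag{0.1}$$
$$\mathbb E_\pi|U(h)|^q\le C_qV(h)^{q/2},\tag{0.2}$$
*where the average is over distinct $i,j,k,l$.*

*Proof.* The space $\mathcal H$ is the irreducible representation $(N-2,2)$ of the symmetric group, of dimension $N(N-3)/2$. Schur orthogonality gives $\mathbb E_\pi\langle u^\pi,\tilde h\rangle^2=|u|^2|\tilde h|^2/\dim\mathcal H$ for $u\in\mathcal H$. Taking $u=b$, and then taking $u$ to be a four-cycle with alternating signs, proves (0.1).

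For $I\subset\{1,\dots,N\}$ put $\Psi(I)=\sum_{i<j,\ i,j\in I}\tilde h_{ij}$. Because the row sums vanish, $\sum_{i<j}\tilde h_{ij}x_ix_j$ is unchanged when a constant is added to every $x_i$. In particular $\Psi(I)=\Psi(I^c)$. If $I$ indexes the first sample, then $b_{ij}-A1_I(i)1_I(j)$ is additive, so
$$U(h)=A\Psi(I).\tag{0.3}$$

Take $I$ uniform among the $m$-subsets, and independently take $\nu\sim\mathrm{Bin}(N,m/N)$. Let $J$ be a uniform $\nu$-set contained in $I$ if $\nu\le m$, and containing $I$ otherwise. Then $\mathbb E(\Psi(J)\mid I,\nu)$ equals $\Psi(I)$ multiplied by
$$\frac{\nu(\nu-1)}{m(m-1)}\quad\text{or}\quad\frac{(N-\nu)(N-\nu-1)}{n(n-1)},$$
respectively. The mean of this factor tends to $1$, so Jensen's inequality gives $\|\Psi(I)\|_q\le2\|\Psi(J)\|_q$.

Finally, $\Psi(J)$ is a quadratic form, with zero diagonal, in the independent bounded centered variables $1_J(i)-m/N$. Such a form has $L^q$ norm at most $C_q|\tilde h|$ (Whittle, 1960). This proves (0.2). □

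Under $H_0$, permuting the pooled sample preserves its law. Hence $V(h)\to_p0$ implies $U(h)\to_p0$.

## 0.4 Organization

Chapter 1 characterizes the normal limit of $T_1$ through the law of $\|X\|$. Chapter 2 converts this characterization into moment conditions and proves Theorem 0.2.1. Chapter 3 gives conclusions.

# Chapter 1. Behavior of the BF-test as $m,n,p\to\infty$

## 1.1 Assumptions

Let $X,X^*$ be independent with law $F$. In this chapter we assume only the following.

**(B1)** $\|\Sigma\|_{op}^2/v\to0$.

**(B2)** The variables $(X^\top X^*)^2/v$ are uniformly integrable over $p$.

**(B3)** $S:=\|X\|^2/\tau\to_p1$.

Let $a$ be a median of $S$, so that $a\to1$. Put
$$r=\tau/\sqrt v,\qquad W=|S-a|,\qquad Q(t)=\mathbb P(W>t).$$
Since $v\le\|\Sigma\|_{op}\tau$, (B1) implies $r\to\infty$. We write $S_i,W_i$ for the values of $S,W$ at $Z_i$.

## 1.2 Approximation of $T^{BF*}_{m,n}$

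We have $T_1=U(K)$ and $T_2=U(K)/\sqrt{V(K)}$ for the kernel
$$K(x,y)=-\sqrt{2\tau/v}\,\|x-y\|.$$
With $s=\|x\|^2/\tau$ and $s'=\|y\|^2/\tau$, define
$$\ell(x,y)=x^\top y/\sqrt v,$$
$$g(x,y)=\sqrt2\,r\big(\sqrt{s+a}+\sqrt{s'+a}-\sqrt{s+s'}-\sqrt{2a}\big),$$
$$R(x,y)=K(x,y)+\sqrt2\,r\sqrt{s+s'}-\ell(x,y).$$
Up to an additive kernel,
$$K=\ell+g+R.$$
The statistic $U(\ell)$ is the standardized statistic of Chen and Qin (2010). It is the leading term in the expansions of Shi (2015) and Yan and Zhang (2023). We keep the radial term $g$ in exact form.

**Lemma 1.2.1.** *Put $w=|s-a|$ and $w'=|s'-a|$. Then*
$$g=\frac{\sqrt2\,r}{4}\int_a^s\!\!\int_a^{s'}(u+u')^{-3/2}\,du'\,du,\tag{1.1}$$
$$g^2\asymp r^2\big[(w\wedge1)^2(w'\wedge1)^2+(w\wedge w'-1)_+\big],\qquad |g|\le Crww'.\tag{1.2}$$
*If $\eta_p\to0$, then $g=(1+o(1))\,r(s-a)(s'-a)/8$ uniformly for $w,w'\le\eta_p$. Moreover, with probability tending to one,*
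$$c\|g\|_N^2\le V(g)\le C\|g\|_N^2.\tag{1.3}$$

*Proof.* Integration gives (1.1). Let $x_1=\sqrt{s+a}$, $x_2=\sqrt{s'+a}$, $x_3=\sqrt{s+s'}$ and $x_4=\sqrt{2a}$. Rationalizing twice gives
$$g=\sqrt2\,r\,\frac{(s-a)(s'-a)(x_1+x_2+x_3+x_4)}{(x_1+x_3)(x_1+x_4)(x_2+x_3)(x_2+x_4)}.$$
This proves the local expansion. It also gives
$$|g|\asymp \frac{rww'}{\sqrt{(1+w)(1+w')(1+w+w')}},$$
and hence (1.2).

With probability tending to one, at least $N/3$ of the $S_i$ are $\ge a$ and at least $N/3$ are $\le a$. On this event, fix $i\ne j$. There are at least $(N/3-3)^2$ pairs $(k,l)$, with all four indices distinct, such that $a$ lies between $S_i$ and $S_k$ and also between $S_j$ and $S_l$. For these pairs, (1.1) gives
$$|g_{ij}-g_{il}-g_{kj}+g_{kl}|=\frac{\sqrt2\,r}4\Big|\int_{S_k}^{S_i}\!\!\int_{S_l}^{S_j}(u+u')^{-3/2}du'du\Big|\ge|g_{ij}|.\tag{1.4}$$
Now (0.1) gives the lower bound in (1.3). The upper bound holds for every kernel. □

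**Lemma 1.2.2.** $\|R\|_N=o_p(1)(1+\|g\|_N)$.

*Proof.* Fix $0<\delta<1/4$. On $\{s+s'\ge\delta\}$ we have $R=\ell\vartheta$, where
$$\vartheta=\frac{2\sqrt2}{\sqrt{s+s'-2\ell/r}+\sqrt{s+s'}}-1,\qquad|\vartheta|\le3/\sqrt\delta.$$
Since $\mathbb E\ell^2=1$, $r\to\infty$ and (B3) holds, $\vartheta(X,X^*)\to_p0$. By (B2), $\mathbb E[R^2;\,s+s'\ge\delta]\to0$.

On $\{s+s'<\delta\}$ we have $|R|\le\sqrt2r\sqrt\delta+r\delta/2$, whereas $|g|\ge cr$ by (1.2). Thus
$$\|R\|_N\le o_p(1)+C\sqrt\delta\,\|g\|_N,$$
with $C$ independent of $\delta$. As $\delta$ is arbitrary, the lemma follows. □

## 1.3 Asymptotic Normality of $T^{BF*}_{m,n}$ Under $H_0$

We begin with the linear term. Let $L$ be the matrix $(\ell_{ij})$ with zero diagonal.

**Lemma 1.3.1.** *We have $U(\ell)\to_dN(0,1)$, $\|\ell\|_N^2\to_p1$, $V(\ell)\to_p1$ and $\|L\|_{op}=o_p(N)$.*

*Proof.* By (0.1) and (B2), both $\|\ell\|_N^2$ and $V(\ell)$ are $U$-statistics with mean $1$ and uniformly integrable kernels. Truncation and Chebyshev's inequality show that they converge to $1$.

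Put $M=N^{1/8}$, and let $h$ be the degenerate (doubly centered) part of $\ell1\{|\ell|\le M\}$. Then $|h|\le4M$, and $\mathbb E(\ell-h)^2\to0$ by (B2). Consequently $U(\ell)-U(h)\to0$ in $L^2$.

As an integral operator on $L^2(F)$, $\ell$ has norm $\|\Sigma\|_{op}/\sqrt v\to0$. Hence $\|h\|_{op}\to0$, and
$$0\le\chi:=\mathbb E\,h_{12}h_{23}h_{34}h_{41}\le\|h\|_{op}^2\,\mathbb Eh^2\to0.$$

In the expansion of $\mathbb EU(h)^4$, a term vanishes if some index occurs only once. Terms with at most three distinct indices contribute $O(M^4/N)$. The remaining terms are four-cycles, which contribute $O(\chi)$, and pairs of disjoint double edges, which contribute $3+o(1)$. Therefore $\mathbb EU(h)^4\to3$.

Theorem 2.1 of de Jong (1987) states that a standardized sum of degenerate pair terms in independent variables is asymptotically normal if its fourth moment tends to $3$ and the largest variance contribution of one index tends to $0$. Here that contribution is $O(1/N)$, so the normal limit follows.

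Finally, let $L_h$ be the matrix $(h_{ij})$ with zero diagonal. Then $\mathbb E\|L-L_h\|_F^2=o(N^2)$ and $\mathbb E\operatorname{tr}L_h^4\le N^4\chi+CN^3M^4=o(N^4)$. This proves the last assertion. □

The next lemma shows that the radial term cannot cancel the linear term.

**Lemma 1.3.2.** $V(K)=(1+o_p(1))(1+V(g))$.

*Proof.* We first show that
$$\langle\ell,g\rangle_N=o_p(1)\|g\|_N.\tag{1.5}$$
Choose $\eta_p\to0$ with $Q(\eta_p)\to0$. By (B2) and Cauchy–Schwarz, the pairs with $W_i\vee W_j>\eta_p$ contribute $o_p(1)\|g\|_N$.

On the other pairs, $g_{ij}=(1+o(1))f_if_j$ uniformly, where
$$f_i=\sqrt{r/8}\,(S_i-a)1\{W_i\le\eta_p\}.$$
The error in this replacement contributes $o(1)\|\ell\|_N\|g\|_N$.

Let $f_*$ be a coordinate of $f$ of largest modulus, and let $f^\circ$ be $f$ with that coordinate set to zero. Since $L$ has zero diagonal,
$$|f^\top Lf|\le\|L\|_{op}\big(2|f_*|\,\|f^\circ\|+\|f^\circ\|^2\big).$$
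Also $\sum_{i\ne j}f_i^2f_j^2\ge f_*^2\|f^\circ\|^2+\|f^\circ\|^4$. Therefore
$$|f^\top Lf|\le3\|L\|_{op}\Big(\sum_{i\ne j}f_i^2f_j^2\Big)^{1/2}=o_p(N^2)\|g\|_N,$$
which proves (1.5).

By Lemma 1.3.1, $\|\ell-\tilde\ell\|_N^2=\|\ell\|_N^2-\|\tilde\ell\|_N^2\to_p0$. Hence $\langle\tilde\ell,\tilde g\rangle_N=\langle\tilde\ell,g\rangle_N=o_p(1)\|g\|_N$. Together with (1.3), this gives $V(\ell+g)=(1+o_p(1))(1+V(g))$. Since $\sqrt V$ is a seminorm, Lemma 1.2.2 completes the proof. □

**Theorem 1.3.3.** *Under (B1)–(B3), the following are equivalent:*

(a) $T_1\to_dN(0,1)$;

(b) $V(K)\to_p1$;

(c) $\|g\|_N\to_p0$;

(d) *both of the following conditions hold:*
$$\mathbb E\min(rW^2,\,r,\,N)\to0,\tag{C1}$$
$$J_\varepsilon:=r^2\int_1^\infty Q(t)^2\,1\{NQ(t)>\varepsilon\}\,dt\to0\quad\text{for every }\varepsilon>0.\tag{C2}$$

*Proof.* Lemma 1.3.2 and (1.3) show that (b) and (c) are equivalent. If (c) holds, then $V(g+R)\to_p0$. So $T_1-U(\ell)\to_p0$, and (a) follows.

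*(a) implies (b).* Write $V=V(K)$ and $D=T_1^2\min(1,2/V)$. Lemma 0.3.1 gives $\mathbb ED=\mathbb E(V\wedge2)$ and $\mathbb ED^2\le C$. For every $M>0$,
$$D\le T_1^2\wedge M+D^2/M.$$
Using (a) and then letting $M\to\infty$, we obtain $\limsup\mathbb E(V\wedge2)\le1$. But $V\ge1-o_p(1)$ by Lemma 1.3.2. Hence $V\to_p1$.

*(c) is equivalent to (d).* Put $\zeta_i=r(W_i\wedge1)^2/N$ and $n_t=\#\{i:W_i>t\}$. By (1.2), $\|g\|_N^2\asymp\Delta_1+\Delta_2$, where
$$\Delta_1=\sum_{i\ne j}\zeta_i\zeta_j,\qquad\Delta_2=r^2\int_1^\infty\frac{n_t(n_t-1)}{N(N-1)}\,dt.$$

By Laplace transforms, a sum of $N$, or of $\lfloor N/2\rfloor$, of the $\zeta_i$ tends to zero in probability exactly when $N\mathbb E(\zeta_1\wedge1)\to0$. This is (C1). Now $\Delta_1$ is at most $(\sum_i\zeta_i)^2$, and at least the product of two independent sums of $\lfloor N/2\rfloor$ terms. Therefore $\Delta_1\to_p0$ if and only if (C1) holds.

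For $\Delta_2$, let $t_\varepsilon=\inf\{t:NQ(t)\le\varepsilon\}$, and let $\Delta_{2,\varepsilon}$ be the part of the integral with $t<t_\varepsilon$. Then
$$\mathbb E\Delta_{2,\varepsilon}=J_\varepsilon,\qquad\mathbb P(\Delta_2\ne\Delta_{2,\varepsilon})\le NQ(t_\varepsilon)\le\varepsilon.$$
So (C2) implies $\Delta_2\to_p0$.

Conversely, if $\mu=NQ(t)>\varepsilon$, then
$$\mathbb E[n_t^2(n_t-1)^2]\le\mu^4+4\mu^3+2\mu^2\le C_\varepsilon\big(\mathbb E\,n_t(n_t-1)\big)^2.$$
Minkowski's inequality gives $\|\Delta_{2,\varepsilon}\|_2\le C_\varepsilon J_\varepsilon$. By the Paley–Zygmund inequality, $\mathbb P(\Delta_2\ge J_\varepsilon/2)\ge c_\varepsilon>0$. Thus $\Delta_2\to_p0$ implies (C2). □

## 1.4 Ratio-Consistent Estimators

Since $V(K)=2\tau V^*/v$, Theorem 1.3.3 and Slutsky's theorem give the following.

**Corollary 1.4.1.** *Under (B1)–(B3), $V^*$ is a ratio-consistent estimator of $\operatorname{tr}\Sigma^2/(2\operatorname{tr}\Sigma)$ if and only if (C1) and (C2) hold. In that case $T_2\to_dN(0,1)$.*

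**Remark.** In Shi's notation, $\zeta_1=\lim N/m$, $\zeta_2=\lim N/n$ and $\zeta_3=\lim N/\sqrt{mn}$. Statement (a) says that $T^{BF*}_{m,n}/(2\sqrt{v/\tau})$ has a normal limit with variance $\zeta_1^2/4+\zeta_2^2/4+\zeta_3^2/2$. This corrects the first two coefficients in Theorem 1.3.2 of Shi (2015).

# Chapter 2. Behavior of the BF-test Under Heavy Tails

## 2.1 Assumptions

We consider two models. In both, the centered variables $\xi_k$ may depend on $p$.

**(M1)** $X=(\xi_1,\dots,\xi_p)$ and $\tau\ge cp$. There is a fixed nonincreasing summable sequence $\rho(j)$ that bounds the maximal correlation between $\sigma(\xi_i:i\le k)$ and $\sigma(\xi_i:i\ge k+j)$, for all $k$ and $p$.

**(M2)** $X=\Gamma\xi$, where $\xi$ is a finite vector of independent variables of variance one, and $\Sigma=\Gamma\Gamma^\top$ satisfies (B1).

We call $d=r^2=\tau^2/v$ the effective dimension.

**Remark.** Assumption (A3) of Shi (2015) involves only two coordinates at a time. That is not enough for a normal limit, which is why (M1) uses the usual $\sigma$-field definition. For an example, let $X$ be a uniformly chosen row of a $p\times p$ Hadamard matrix, multiplied by an independent random sign. Its coordinates are bounded and pairwise independent. If $N=o(\sqrt p)$, then with probability tending to one all interpoint distances are equal and $\mathcal E=0$.

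**Lemma 2.1.1.** *Assume (M1) or (M2), and that the $\xi_k^2$ are uniformly integrable over $k$ and $p$. Then (B1)–(B3) hold, and $d\asymp p$ under (M1). There are weights $\omega_k\ge0$ with $\sum\omega_k\le C$ and $\sum\omega_k^2\le C/d$ such that, for all $s>0$,*
$$Q(s)\le C\sum_k\mathbb E\min\Big(\frac{\omega_k^2\xi_k^4}{s^2},1\Big)+\frac{C}{ds^2}.\tag{2.1}$$
*Under (M1), $\omega_k=1/\tau$ and the last term can be omitted.*

*Proof.* In both models, square-integrable functions $f_k$ satisfy
$$\operatorname{Var}\sum_kf_k(\xi_k)\le C\sum_k\operatorname{Var}f_k(\xi_k).\tag{2.2}$$
Under (M1), this gives $\|\Sigma\|_{op}\le C$. Since $\tau^2/p\le v\le\|\Sigma\|_{op}\tau$, we obtain $\tau\asymp v\asymp d\asymp p$, and (B1) follows.

Let $B$ be the identity under (M1), and $B=\Gamma^\top\Gamma$ under (M2). Put $\omega_k=B_{kk}/\tau$. These weights satisfy the stated bounds, and
$$S=\sum_k\omega_k\xi_k^2+O,\qquad O=\tau^{-1}\sum_{k\ne l}B_{kl}\xi_k\xi_l.$$
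Under (M1), $O=0$. Under (M2), $\mathbb EO^2\le2/d$. Truncating the $\xi_k^2$ at a fixed large level and applying (2.2) proves (B3).

For (B2), write $X^\top X^*=\xi^\top B\eta$, with $\eta$ an independent copy of $\xi$. Let $\xi^M,\eta^M$ be obtained by truncating each coordinate at $M$ and centering. Independence and (2.2) give
$$\mathbb E\big(\xi^\top B\eta-(\xi^M)^\top B\eta^M\big)^2\le Cv\sup_{k,p}\mathbb E[\xi_k^2;|\xi_k|>M].$$
It therefore suffices to show that $\mathbb E((\xi^M)^\top B\eta^M)^4\le C_Mv^2$.

Under (M2), two applications of the Marcinkiewicz–Zygmund inequality bound this moment by $C_M\mathbb E\|B\eta^M\|^4\le C'_Mv^2$. Under (M1), condition on $\eta$ and use Theorem 1.1 of Shao (1995). It implies that a sum of $p$ centered, uniformly bounded $\rho$-mixing variables has fourth moment $O(p^2)$ when $\sum_i\rho(2^i)^{1/2}<\infty$. This condition holds because $\rho(j)\le C/j$.

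For (2.1), let $\mu_s=\sum_k\mathbb E[\omega_k\xi_k^2;\,\omega_k\xi_k^2\le s]$. Truncation, Chebyshev's inequality and (2.2) give
$$\mathbb P(|S-\mu_s|>s/2)\le C\sum_k\mathbb E\min(\omega_k^2\xi_k^4/s^2,1)+C\,\mathbb EO^2/s^2.$$
If the right side is below $1/2$, then $|a-\mu_s|\le s/2$, and the right side also bounds $Q(s)$. Otherwise twice the right side bounds $Q(s)$ trivially. □

## 2.2 Asymptotic Normality Under Weak Moments

**Theorem 2.2.1.** *Assume (M1) or (M2), and suppose that*
$$\lim_{t\to\infty}\ \sup_{k,p}\ t^\alpha\,\mathbb P(|\xi_k|>t)=0.\tag{2.3}$$
*Then $T_1\to_dN(0,1)$ and $T_2\to_dN(0,1)$ in each of the following cases:*

(i) *$\alpha=3$, with no relation between $N$ and $p$;*

(ii) *$\alpha=8(1+\gamma)/(3+2\gamma)$ and $N=O(d^\gamma)$, for some $0<\gamma<1/2$.*

*Proof.* Since $\alpha>2$, Lemma 2.1.1 applies. It remains to verify (C1) and (C2).

In case (i), set $\gamma=1/2$. In both cases $\min(N,r)\le Cd^\gamma$ and
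$$\beta:=\frac\alpha2=\frac{4(1+\gamma)}{3+2\gamma}\in(1,2).$$
Integrating (2.3) gives $\mathbb E\min(\xi_k^4/y^2,1)=o(y^{-\beta})$ as $y\to\infty$, uniformly in $k$ and $p$. Hölder's inequality gives $\sum_k\omega_k^\beta\le Cd^{1-\beta}$.

For $s\ge d^{-3/8}$ we have $s/\omega_k\ge cd^{1/8}\to\infty$, and $1/(ds^2)=d^{1-\beta}s^{-\beta}(ds)^{\beta-2}$. Thus (2.1) gives
$$Q(s)\le o(1)\,d^{1-\beta}s^{-\beta}\quad\text{uniformly in }s\ge d^{-3/8}.\tag{2.4}$$

Put $s_0^2=\min(N,r)/r\le Cd^{\gamma-1/2}$. Then
$$\mathbb E\min(rW^2,r,N)=r\int_0^{s_0}2sQ(s)\,ds\le d^{-1/4}+o(1)\,d^{3/2-\beta}s_0^{2-\beta}.$$
The last term is at most $o(1)\,d^{\,1+\gamma-\beta(3+2\gamma)/4}=o(1)$. This proves (C1).

In case (i), (2.4) gives $J_\varepsilon\le o(1)\int_1^\infty t^{-3}dt\to0$. In case (ii), $N\le r$ eventually, so (C1) gives $NQ(1)\to0$. Then $J_\varepsilon=0$ for large $p$. This proves (C2). □

## 2.3 Necessity of the Moment Condition

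Assume now the setting of Theorem 0.2.1. Then $\tau=v=d=p$ and $r=\sqrt p$, and Lemma 2.1.1 applies. Theorem 2.2.1 shows that statement 3 implies statements 1 and 2.

For the converse, we first find dimensions at which one scale of radial outliers dominates. The selection is a version of the classical device of Pólya peaks.

**Lemma 2.3.1.** *Suppose that statement 3 of Theorem 0.2.1 fails. Along some sequence $p\to\infty$ there are $w\in(0,1]$ and $\theta\to0$ such that*
$$N\theta\ge c,\qquad r\theta w^2\ge c,\tag{2.5}$$
$$Q(s)\le C\theta\big[(w/s)^{7/4}+w/s\big]\quad\text{for all }s>0,\tag{2.6}$$
$$\mathbb P(w/2\le S-a\le5w)\ge\theta/3.\tag{2.7}$$
*Moreover, either* (I) *$N\theta\to\infty$ and $w\ge1/2$, or* (II) *$N\theta$ is bounded.*

*Proof.* Let $H(u)=\mathbb P(\xi^2>u)$ and $\beta=\alpha(\gamma)/2\in(4/3,3/2]$. There are arbitrarily large $t_0$ with $t_0^\beta H(t_0)\ge c$. For such $t_0$, put
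$$\phi(u)=\min\{(u/t_0)^{7/4},\,u/t_0\}.$$
Since $uH(u)\le1$, the function $H\phi$ is bounded. Choose $t$ at which it is at least half its supremum. Then
$$H(u)\le2H(t)\max\{(t/u)^{7/4},\,t/u\}\quad\text{for all }u>0.\tag{2.8}$$
Also $H(t)\phi(t)\ge H(t_0)/2$. Since $\phi(t)\le(t/t_0)^\beta$, we get $t^\beta H(t)\ge c$. Since $\phi(t)\le(t/t_0)^{7/4}$, we get $t^{7/4}\ge ct_0^{7/4-\beta}$, so $t\to\infty$.

Set
$$p=\big\lceil\max\{t,\,H(t)^{-1/(1+\gamma)}\}\big\rceil,\qquad w=t/p,\qquad\theta=pH(t).$$
Finite variance gives $tH(t)\to0$, and hence $\theta\to0$. Also $N\theta\asymp p^{1+\gamma}H(t)\ge1$.

We have $r\theta w^2=p^{-1/2}t^2H(t)$. If the maximum defining $p$ equals $t$, then $w\ge1/2$ and $r\theta w^2\ge ct^{3/2}H(t)\ge c$. Otherwise $N\theta\asymp1$ and
$$r\theta w^2\ge c\Big(t^{4(1+\gamma)/(3+2\gamma)}H(t)\Big)^{(3+2\gamma)/(2+2\gamma)}\ge c.$$
This proves (2.5), and gives (I) or (II) along a subsequence.

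By (2.1), $Q(s)\le Cp\,(ps)^{-2}\int_0^{ps}2uH(u)\,du$. Inserting (2.8) proves (2.6).

For (2.7), consider for $1\le k\le p$ the disjoint events
$$\Big\{t<\xi_k^2\le4t,\quad\max_{l\ne k}\xi_l^2\le t,\quad\Big|\frac1p\sum_{l\ne k}\xi_l^2-a\Big|\le\frac w2\Big\}.$$
Each implies $w/2\le S-a\le5w$. By (2.8), the first requirement has probability at least $H(t)/2$. The other two are independent of it, and fail with probability at most $\theta+Q(w/4)+H(t/4)\to0$. Summing over $k$ proves (2.7). □

*Proof of Theorem 0.2.1.* Suppose that statement 3 fails, and work along the sequence in Lemma 2.3.1. By (2.5) and (2.7),
$$\mathbb E\min(rW^2,r,N)\ge\frac\theta3\min(rw^2/4,\,N)\ge c.$$
So (C1) fails, and Theorem 1.3.3 shows that statement 1 fails.

It remains to show that studentization does not restore the limit. Suppose that $T_2\to_dN(0,1)$. By (0.2), every moment of $T_2$ is bounded in $p$. Hence the moments converge, and
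$$\lim_p\|T_2\|_q\le\sqrt q\quad\text{for every even }q.\tag{2.9}$$
We contradict (2.9) in three steps.

*Step 1: a group of outliers.* Pair $X_i$ with $Y_i$ for $i\le n_0=m\wedge n$. Let $I$ be the set of $i\le n_0$ with
$$w/2\le\|X_i\|^2/p-a\le5w,\qquad -w\le\|Y_i\|^2/p-a\le0.$$
Since $a$ is a median, (2.6) and (2.7) give $\pi_0:=\mathbb P(1\in I)\asymp\theta$.

We claim that there are constants $\eta,C>0$ such that, for every fixed integer $j\ge2$, the event
$$E_j=\big\{|I|\ge j,\ \ rw^2|I|/N\ge\eta(1+\|g\|_N)\big\}$$
satisfies
$$\liminf_p\mathbb P(E_j)\ge(Cj)^{-j}.\tag{2.10}$$

In case (I), $|I|\ge cN\theta\to\infty$ with probability tending to one. By (1.2) and (2.6),
$$\mathbb E\|g\|_N^2\le Cr^2\Big[\big(\mathbb E(W\wedge1)^2\big)^2+\int_1^\infty Q(s)^2ds\Big]\le Cr^2\theta^2.$$
As $r\theta\ge c$, we have $1+\|g\|_N\le Cr\theta$ with probability at least $1/2$. Since $w\ge1/2$, (2.10) follows.

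In case (II), $N\theta\asymp1$, so $rw^2/N\ge c$. Let $F_j$ be the event that $|I|=j$ and that every observation outside these $j$ pairs has $W<w/2$. By (2.6), $\mathbb P(W\ge w/2)\le C\theta$. Therefore
$$\mathbb P(F_j)=\binom{n_0}{j}\pi_0^j\,\mathbb P(W<w/2)^{N-2j}\ge(Cj)^{-j}.$$
Again by (2.6), $N\,\mathbb E(W^2\mid W<w/2)\le CN\theta w^2\le Cw^2$. So, given $F_j$, we have $\sum_{i\le N}W_i^2\le Cjw^2$ with probability at least $1/2$. In that event (1.2) gives
$$1+\|g\|_N\le1+\frac{Cr}{N}\sum_iW_i^2\le\frac{Cjrw^2}{N},$$
with $C$ independent of $j$. This proves (2.10).

*Step 2: exchanging observations.* Hold the data fixed. Let $\epsilon_1,\dots,\epsilon_{n_0}$ be independent random signs, and exchange $X_i$ with $Y_i$ when $\epsilon_i=-1$. This leaves $V(K)$ unchanged. By (0.3), $U(K)$ becomes a multilinear polynomial $P(\epsilon)$ of degree at most two. Its quadratic part is
$$P_2(\epsilon)=\frac A4\sum_{i<k}K^\Delta_{ik}\epsilon_i\epsilon_k,$$
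where, for any kernel $h$,
$$h^\Delta_{ik}=h(X_i,X_k)-h(X_i,Y_k)-h(Y_i,X_k)+h(Y_i,Y_k).$$

We use a simple case of the moment bounds for Rademacher chaos (see Latała, 1999). If $x\in[-1,1]^{n_0}$ and $\|x\|^2\le q$, then
$$|P_2(x)|\le2e\,\|P\|_{L^q(\epsilon)}.\tag{2.11}$$
To see this, let $D=\prod_i(1+x_i\epsilon_i)\ge0$. Then $\mathbb ED=1$ and $\mathbb ED^2\le e^q$, so interpolation gives $\|D\|_{q/(q-1)}\le e$. Hence $|P(x)|=|\mathbb E\,P(\epsilon)D|\le e\|P\|_{L^q(\epsilon)}$. Now use $P_2(x)=\frac12(P(x)+P(-x))-P(0)$.

Suppose that $|I|\ge2$. For distinct $i,k\in I$, (1.1) and (1.2) give $g^\Delta_{ik}\ge g(X_i,X_k)\ge crw^2$. Since $\pi_0\to0$, (B2) gives
$$\mathbb E\sum_{i<k,\ i,k\in I}(\ell^\Delta_{ik})^2\le N^2\,\mathbb E\big[(\ell^\Delta_{12})^2;\,1\in I\big]=o(N^2).$$
Also $\sum_{i<k}(R^\Delta_{ik})^2\le2N^2\|R\|_N^2$. Cauchy–Schwarz and Lemma 1.2.2 now yield
$$\sum_{i<k,\ i,k\in I}K^\Delta_{ik}\ge N|I|\Big[\frac{c\,rw^2|I|}{N}-o_p(1)(1+\|g\|_N)\Big].\tag{2.12}$$

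*Step 3: the contradiction.* Fix $j\ge2$ and an even $q\ge j$. Apply (2.11) with
$$x_i=\big(\min(q,|I|)/|I|\big)^{1/2}\,1_I(i).$$
By Lemma 1.3.2 and (1.3), $0<\sqrt{V(K)}\le C(1+\|g\|_N)$ with probability tending to one. Since $A\asymp1/N$, (2.12) shows that on $E_j$, outside an event of vanishing probability,
$$\frac{\|P\|_{L^q(\epsilon)}}{\sqrt{V(K)}}\ge c\min(q,|I|)\ge cj.$$
The constant $c$ depends on neither $j$ nor $q$.

The exchanged data have the same law as the original data. Thus (2.9) and (2.10) imply
$$\sqrt q\ge cj\,(Cj)^{-j/q}.$$
Take $q=2\lceil j\log j\rceil$. The right side is then at least $c'j$, while the left side is $O(\sqrt{j\log j})$. This is impossible for large $j$, so statement 2 fails. □

# Chapter 3. Conclusions

For i.i.d. coordinates with a fixed nondegenerate law of finite variance, the BF statistic has a standard normal limit at all growth rates of $m\asymp n$ exactly when $t^3\mathbb P(|\xi|>t)\to0$. Heavier tails are tolerated only when the samples are small enough relative to the dimension.

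For example, take independent Student coordinates with $\nu>2$ degrees of freedom, and let $N\asymp p^\gamma$. Theorem 0.2.1 gives the following.

| Degrees of freedom | $T_1$ and $T_2$ converge to $N(0,1)$ |
|---|---|
| $\nu>3$ | for every $\gamma>0$ |
| $8/3<\nu\le3$ | exactly when $\gamma<(3\nu-8)/(8-2\nu)$ |
| $2<\nu\le8/3$ | for no $\gamma>0$ |

In every row the linear term $U(\ell)$ is asymptotically normal. The failure comes from the norms of the observations. It concerns normal critical values only, since permutation calibration remains valid under $H_0$.

The criterion of Theorem 1.3.3 is exact for $T_1$ under any dependence satisfying (B1)–(B3). Necessity for $T_2$, and necessity of the explicit exponent $\alpha(\gamma)$, are proved here for i.i.d. coordinates.
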